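# Counting Nonterminals in Prediction with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial reductions, how the difficulty of predicting context-free grammars (CFGs) with membership queries depends on the number of nonterminals. CFGs with one nonterminal are exactly as hard as NFAs, and CFGs with two nonterminals are as hard as all CFGs. The upper bound for one nonterminal uses the closure of nondeterministic space under complement. It also shows that predicting arbitrary CFGs with nonterminal membership queries is equivalent to predicting NFAs with ordinary ones. Parenthesis grammars behave differently. They are polynomial-time predictable with two nonterminals, exactly as hard as DNF formulas with any fixed number k ≥ 3, and as hard as all CFGs with no bound. All the reductions are unconditional and use a binary alphabet, apart from the parentheses.

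## 1 Introduction

Membership queries make deterministic finite automata predictable in polynomial time [1]. They do not do so for nondeterministic finite automata (NFAs) or for CFGs, provided that RSA inversion, quadratic residuosity or factoring Blum integers is intractable [4]. We call these the *cryptographic assumptions*. Such problems are compared by the prediction-preserving reductions of Pitt and Warmuth [12], and by their extension to membership queries, the *pwm-reductions* of Angluin and Kharitonov [4].

Hirata, Sakamoto and Arimura [8] compiled a catalog of pwm-reductions for restricted CFGs. One entry concerns *k-CFGs*, the grammars with at most $k$ nonterminals: DNF formulas reduce to $k$-CFGs for every $k\ge1$. They also reduced DNF formulas to sequential CFGs, and finite unions of deterministic automata to parenthesis grammars. DNF formulas have since been shown hard under assumptions on random $K$-SAT [6] and on local pseudorandom generators [7]. Given one-way functions, this hardness survives membership queries [4] (see also [5]).

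These lower bounds are the same for every $k$, and they come with no matching upper bounds. We therefore ask what each additional nonterminal contributes. Is a grammar with few nonterminals merely a DNF formula in disguise, or is it already as hard as an arbitrary grammar?

Fig. 1 gives the answer. The symbol $\cong_{\rm pwm}$ means that there are pwm-reductions in both directions. The symbol $\cong_{\rm T}$ means that a predictor for either class yields one for the other with polynomial overhead.

| Nonterminals | 1 | 2 | fixed $k\ge3$ | unbounded |
|---|---|---|---|---|
| all CFGs, or sequential CFGs | $\cong_{\rm T}$ NFA | $\cong_{\rm pwm}$ CFG | $\cong_{\rm pwm}$ CFG | $\cong_{\rm pwm}$ CFG |
| $b$-bounded, fixed $b\ge2$ | polynomial [2] | $\cong_{\rm pwm}$ CFG | $\cong_{\rm pwm}$ CFG | $\cong_{\rm pwm}$ CFG |
| linear, right- or left-linear | polynomial [2] | $\cong_{\rm pwm}$ NFA | $\cong_{\rm pwm}$ NFA | $\cong_{\rm pwm}$ NFA |
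| parenthesis | polynomial | polynomial | $\cong_{\rm T}$ DNF | $\cong_{\rm pwm}$ CFG |

**Fig. 1.** Prediction with membership queries, by the number of nonterminals. The unbounded right- and left-linear cases are from [8].

In particular, we obtain the following.

1. Under the cryptographic assumptions, 1-CFGs are not polynomial-time predictable with membership queries. Neither are right-linear grammars with two nonterminals.
2. Angluin [2] learned $b$-bounded CFGs with *nonterminal* membership queries. Without the bound $b$, prediction with her queries is equivalent to predicting NFAs with ordinary membership queries.
3. Every class of grammars in the catalog [8] is equivalent either to NFAs or to all CFGs.
4. DNF formulas are polynomial-time predictable with membership queries if and only if parenthesis grammars with three nonterminals are.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$, and let $\varepsilon$ be the empty word. For $x=x_1\cdots x_\ell$, we write $x[i,j]$ for the factor $x_{i+1}\cdots x_j$. A CFG is written $G=(N,\Sigma,P,S)$. Its *size* is $|N|$ plus the total length of its productions. We write $L_G(A)$ for the set of terminal words derived from $A$, and $L(G)=L_G(S)$. We use the following restrictions.

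- $G$ is a *$k$-CFG* if $|N|\le k$.
- $G$ is *$b$-bounded* if no right-hand side has more than $b$ occurrences of nonterminals. It is *linear* if it is 1-bounded. It is *right-linear* (*left-linear*) if nonterminals occur only at the right (left) end of right-hand sides.
- $G$ is *sequential* if its nonterminals can be numbered $S=A_1,A_2,\dots$ so that productions of $A_i$ mention only $A_j$ with $j\ge i$. It is *loop-free* if this holds with $j>i$.
- A *parenthesis grammar* has two further terminals $[$ and $]$, and all its right-hand sides have the form $[\alpha]$ with $\alpha\in(N\cup\Sigma)^*$.

A *(nondeterministic) branching program* is a directed graph with a source and a sink, whose edges are labeled by literals or by the constant 1. It accepts an assignment if some path from the source to the sink has only true labels. Its size is the number of vertices and edges. Series and parallel composition give conjunctions and disjunctions at additive cost.

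## 3 Prediction with Membership Queries

We write $\mathcal L_{\rm CFG}$, $\mathcal L_{k\text{-CFG}}$, $\mathcal L_{\rm linear}$, $\mathcal L_{\rm paren}$, $\mathcal L_{\rm NFA}$, $\mathcal L_{\rm DNF}$ and $\mathcal L_{\rm BP}$ for the corresponding classes of representations. The class of parenthesis grammars with at most $k$ nonterminals is $\mathcal L_{k\text{-paren}}$. For Boolean classes, the length of the examples is the number of variables.

**Definition 1 ([4]).** A *predictor* receives $n$, $s$ and $\eta>0$. There is an unknown target of size at most $s$, and an unknown distribution $D$ on words of length at most $n$. The predictor may draw classified examples from $D$ and ask membership queries on arbitrary words. It then requests one fresh word from $D$ and, with no further oracle calls, guesses its classification. The guess must be wrong with probability at most $\eta$. *Polynomial time* means polynomial in $n$, $s$ and $1/\eta$.

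We assume that predictors are clocked, so that they keep their time bounds whatever answers they receive.

The problem $\mathcal L^{\rm nt}_{\rm CFG}$ is the prediction of CFGs with *nonterminal membership queries* [2]. Here the nonterminals are $S=A_1,\dots,A_s$, some possibly without productions, and the predictor may ask whether $x\in L_G(A_i)$.

**Definition 2 ([4]).** We write $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$ if there are mappings $f,g,h$, depending on $n$ and $s$, such that the following hold for each $c\in\mathcal L_1$ of size at most $s$.

1. The size of $g(c)\in\mathcal L_2$ is polynomial in $n$ and $s$.
2. For $|x|\le n$, the word $x$ belongs to $c$ iff $f(x)$ belongs to $g(c)$.
3. For every word $w$, the value $h(w)$ is $\top$, $\bot$ or a word. If it is $\top$, then $w$ belongs to $g(c)$. If it is $\bot$, then $w$ does not. Otherwise, $w$ belongs to $g(c)$ iff $h(w)$ belongs to $c$.
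4. Both $f$ and $h$ are computable in time polynomial in $n$, $s$ and the length of the argument.

Omitting $h$ gives the passive reduction $\trianglelefteq$ of [12].

**Definition 3.** We write $\mathcal L_1\trianglelefteq_{\rm T}\mathcal L_2$ if $\mathcal L_1$ can be predicted by running polynomially many copies of an arbitrary predictor for $\mathcal L_2$, with polynomially bounded $n$, $s$ and $1/\eta$. Answering an oracle call of a copy must take polynomial time, and so must the remaining computation.

Both relations are transitive, and $\trianglelefteq_{\rm pwm}$ implies $\trianglelefteq_{\rm T}$. They transfer quasi-polynomial time bounds as well as polynomial ones. We use the following known results.

- **(K1)** Under the cryptographic assumptions, $\mathcal L_{\rm NFA}$ has no polynomial-time predictor [4].
- **(K2)** Polynomial-time learnability from equivalence and membership queries, with hypotheses evaluable in polynomial time, implies polynomial-time predictability [3, 4].
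- **(K3)** For fixed $b$, the $b$-bounded CFGs are polynomial-time predictable with nonterminal membership queries [2]. With one nonterminal these are ordinary queries, which gives the two entries marked [2] in Fig. 1.
- **(K4)** The negation of a branching program has a branching program of polynomial size. This is the nonuniform form of NL = coNL [9, 16].
- **(K5)** Suppose that a language is accepted in polynomial time by a nondeterministic logarithmic-space machine with an auxiliary pushdown store. Then it has circuits of polynomial size and logarithmic depth, built from literals and constants by OR gates of arbitrary fan-in and AND gates of fan-in two [15, 17].

**Lemma 1.** *A reduction to a class of grammars in the first three rows of Fig. 1, or to loop-free grammars, may use a terminal alphabet $\Gamma$ that is constructed from $n$ and $s$ in polynomial time.*

*Proof.* Take an injective code $\varphi:\Gamma\to\Sigma^m$ of fixed length, and apply it to the terminals of the grammar. This preserves the restrictions and turns the language $L$ into $\varphi(L)$. Encode the instances by $\varphi$. Answer $\bot$ to queries outside $\varphi(\Gamma^*)$, and decode the others. □

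The next lemma uses the repeated inputs of [12] and the treatment of inconsistent copies from [4].

**Lemma 2.** $\mathcal L_{\rm BP}\trianglelefteq_{\rm pwm}\mathcal L_{\rm NFA}$.

*Proof.* Add a loop labeled 1 at the sink, and let $f(z)=z^s$. The NFA accepts only words consisting of $s$ blocks of length $n$. It accepts such a word if two blocks differ, or if there is a walk of $s$ edges from the source to the sink whose $t$-th label is true in the $t$-th block for every $t$. Both tests need polynomially many states. Let $h$ return $\bot$ on words of the wrong length, $\top$ if two blocks differ, and $z$ on $z^s$. □

Our upper bounds cannot ask queries about the word to be classified. They instead train predictors for intermediate values in advance, as in the hierarchical learning of Rivest and Sloan [13].

**Lemma 3.** *Let $W$ be a set of examples. Suppose that an algorithm has the following.*

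1. *Polynomially many subproblems $(c_j,e_j)$. Here $c_j$ is a concept in a class $\mathcal L$, with known polynomial bounds on its size and example length, and $e_j$ maps examples of the target to examples of $c_j$. Both $c_j$ and $e_j$ can be evaluated on every argument in polynomial time, using queries about the target.*
2. *A polynomial-time procedure $V$ that asks no queries, but may request one value of each $c_j$. On $w\in W$, as long as it receives correct values, it requests only values $c_j(e_j(w))$ and classifies $w$ correctly.*

*Then, for any $\delta>0$, copies of a predictor for $\mathcal L$ can be used to predict the target with error at most $\Pr_D[w\notin W]+\delta$. The overhead is polynomial in $n$, $s$ and $1/\delta$.*

*Proof.* Let $J$ be the number of subproblems. For each $j$, run a copy with error bound $\delta/J$, target $c_j$, and the distribution of $e_j(w)$ for $w\sim D$. By condition 1, we can answer its queries and supply its examples. Suspend it when it requests the word to classify.

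When all copies are suspended, request $w$ and run $V$. If $V$ requests $c_j(z)$, resume the $j$-th copy on $z$.

The word $w$ is independent of the training. So the probability that the $j$-th copy would err if resumed on $e_j(w)$ is at most $\delta/J$. If none of these $J$ events occurs and $w\in W$, then by induction every request of $V$ is answered correctly. □

## 4 Reducibility and the Number of Nonterminals

Throughout this section, $n$ and $s$ bound the examples and the target. We omit them from the arguments of $f$, $g$ and $h$.

### 4.1 CFGs with one nonterminal

When there is one nonterminal, queries reveal the whole parse chart of an example. A reduction therefore cannot hide a computation in the subderivations. We put all the information about the target into one long production.

**Theorem 1.** $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{1\text{-CFG}}$. *Moreover, only one production of the grammar depends on the NFA.*

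*Proof.* Let $\Delta=\{0,1,\#\}$ and $\nu=n+1$, and put $\hat x=x\#^{\nu-|x|}$ for $|x|\le n$. Given an NFA $M$, take an NFA $M'$ for $L(M)\#^+$ with no $\varepsilon$-moves, states $Q=\{1,\dots,s+2\}$, sole initial state 1 and sole final state 2. List all triples in $Q\times\Delta\times Q$ as $\tau_1,\dots,\tau_d$. Let $\sigma_t$ be the sign $+$ if $\tau_t$ is a transition of $M'$, and $-$ otherwise.

*The encoding.* For $1\le i\le\nu$ and $1\le t\le d$, the *stage* $(i,t)$ is a list of *ports* $(i,t,\tau,\sigma)$. There is one port for each triple $\tau$ and sign $\sigma$, except that $(i,t,\tau_t,-)$ is omitted. Form a sequence of *cells*, numbered $0,\dots,m$, as follows:

- first, a cell containing $\vdash$;
- for $i=1,\dots,\nu$, the $i$-th *input cell*, followed by the ports of the stages $(i,1),\dots,(i,d)$;
- last, a cell containing $\dashv$.

A port contains its sign. For $y\in\Delta^\nu$, the $i$-th input cell contains $y_i$. Let $c_j$ be the content of cell $j$. Using $2m$ new letters called *markers*, define the *code word*

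$$E(y)=c_0\,\mu_1\mu_1'\,c_1\,\mu_2\mu_2'\,c_2\cdots\mu_m\mu_m'\,c_m .$$

Let $K=3m+1$ be its length, and let $\Gamma$ be the alphabet of the code words. The *arcs for $y$* are all pairs of cells of the following forms:

- from cell 0 to $(1,1,(1,y_1,q),\sigma)$;
- from $(i,t,\tau,\sigma)$ to $(i,t+1,\tau,\sigma')$;
- from $(i,d,(p,a,q),\sigma)$ to $(i+1,1,(q,y_{i+1},q'),\sigma')$;
- from $(\nu,d,(p,a,2),\sigma)$ to cell $m$.

*Claim.* $M'$ accepts $y$ iff there is a path of arcs for $y$, from cell 0 to cell $m$, whose ports spell $\theta=(\sigma_1\cdots\sigma_d)^\nu$.

Such a path visits one port of each stage, in order. Its triple $\tau^{(i)}$ is constant over the stages $(i,1),\dots,(i,d)$. The triples $\tau^{(1)},\dots,\tau^{(\nu)}$ lead from state 1 to state 2 and read $y$. If $\tau^{(i)}=\tau_t$, then the port visited in stage $(i,t)$ has sign $+$, since the other port is omitted. So $\sigma_t=+$, and $\tau^{(i)}$ is a transition. Conversely, for an accepting run $\tau^{(1)},\dots,\tau^{(\nu)}$, all the ports $(i,t,\tau^{(i)},\sigma_t)$ exist and form a path. This proves the claim.

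A *link* is the factor of some $E(y)$ lying strictly between the ends of an arc for $y$. The first and last letters of a link determine these two cells. At most one input cell lies between them, and whether they form an arc depends on $y$ only through that cell. Hence the set $\Lambda$ of links can be listed in polynomial time. Moreover, the factor between two cells of $E(y)$ is a link iff the cells form an arc for $y$.

Call a word *proper* if it is a factor of a code word. Every improper word has an improper factor of length at most 3. Indeed, any two adjacent letters of a code word include a marker, which fixes their position. So if all factors of length 3 of a word are proper, their positions are consecutive. Every letter is then allowed at its position, and the input cells can be filled independently.

*The reduction.* Let $g(M)$ have the productions

$$
\begin{aligned}
&(1)\quad S\to v &&(v\in\Gamma\cup\Lambda),\\
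&(2)\quad S\to S^i\,u\,S^j &&(u\text{ improper},\ |u|\le3,\ 0\le i,j\le K),\\
&(3)\quad S\to\ \vdash S\,\theta_1\,S\,\theta_2\cdots S\,\theta_{\nu d}\,S\dashv .
\end{aligned}
$$

Let $f(x)=E(\hat x)$, and

$$
h(w)=\begin{cases}
\top&\text{if $w$ is improper or }w\in\Gamma\cup\Lambda,\\
x&\text{if }w=E(\hat x)\text{ with }x\in\Sigma^*,\ |x|\le n,\\
\bot&\text{otherwise.}
\end{cases}
$$

The size and time bounds are polynomial, and only (3) depends on $M$.

Every improper word $w$ is generated, by induction on its length. Write $w=w'uw''$ with $u$ as in (2). If $w'$ is improper, it is derived from $S$. Otherwise $|w'|\le K$, and it is derived from $S^{|w'|}$. The same holds for $w''$.

Now consider a derivation of a proper word. It cannot use (2). An application of (3) yields a proper word from $\vdash$ to $\dashv$, that is, a whole code word. So (3) can occur only at the root. Hence a proper word other than a code word is generated iff it lies in $\Gamma\cup\Lambda$.

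A code word $E(y)$ is generated iff it results from (3) by replacing each $S$ with a letter or a link. Signs occur only in ports, and two cells are separated by at least two letters, so each $S$ must be replaced with a link. By the claim, this is possible iff $M'$ accepts $y$, that is, iff $y=\hat x$ for some $x\in L(M)$. Lemma 1 completes the proof. □

For the converse, we would like to learn the step that computes one chart entry from the entries for shorter factors. This step is a branching program. However, a predictor for it may ask about a false chart, and the oracle cannot say what the grammar would do with one. We make the program reject every false chart, and this is where (K4) is needed.

**Theorem 2.** $\mathcal L^{\rm nt}_{\rm CFG}\trianglelefteq_{\rm T}\mathcal L_{\rm NFA}$.

*Proof.* Let $G$ be the target, and let $x\in\Sigma^\ell$ with $1\le\ell\le n$. A *chart* is an array of bits $c[A,i,j]$, indexed by $A\in N$ and $0\le i\le j\le\ell$ with $j-i<\ell$. The *true chart* $c_x$ has $c_x[A,i,j]=1$ iff $x[i,j]\in L_G(A)$.

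For $0\le i\le j\le\ell$, let $R_{A,i,j}(x,c)=1$ iff there are a nonterminal $B$ with $A\Rightarrow^*B$, a production $B\to X_1\cdots X_m$ with $m\ge0$, and positions $i=p_0\le\dots\le p_m=j$, such that each $t$ satisfies one of the following:

- $X_t$ is a terminal and $x[p_{t-1},p_t]=X_t$;
- $X_t$ is a nonterminal, $p_t-p_{t-1}<j-i$, and $c[X_t,p_{t-1},p_t]=1$.

This function has a branching program of polynomial size. Its inner vertices record the production, $t$ and $p_t$, and each step tests one bit of $x$ or $c$. We have the following property.

$(*)$ *If $c$ agrees with $c_x$ on all intervals shorter than $j-i$, then $R_{A,i,j}(x,c)=1$ iff $x[i,j]\in L_G(A)$.*

The "only if" part is immediate. For the "if" part, take a derivation tree of $x[i,j]$ from $A$, and a deepest nonterminal node whose yield has length $j-i$. Let $B$ be its label. The rest of the tree yields $\varepsilon$, so $A\Rightarrow^*B$. The nonterminal children of this node, if any, have shorter yields. So its production is a witness. This argument also covers $i=j$.

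Now define

$$
F_{A,\ell}(x,c)=R_{A,0,\ell}(x,c)\ \wedge\bigwedge_{B,\ j-i<\ell}\bigl(c[B,i,j]\leftrightarrow R_{B,i,j}(x,c)\bigr).
$$

Write each equivalence as $(c\wedge R)\vee(\neg c\wedge\neg R)$ and apply (K4) to $R$. These negations are not nested, so $F_{A,\ell}$ has a branching program whose size is bounded by a fixed polynomial in $n$ and $s$.

By $(*)$, the true chart satisfies all the equivalences. By $(*)$ and induction on $j-i$, no other chart does. Therefore

$$F_{A,\ell}(x,c)=1\quad\text{iff}\quad c=c_x\ \text{ and }\ x\in L_G(A).$$

So $F_{A,\ell}$ can be evaluated on *every* argument with $O(sn^2)$ nonterminal membership queries.

We apply Lemma 3 with $W$ the set of all examples. First ask which nonterminals derive $\varepsilon$. For each $A$ and $0\le i<j\le n$, take a subproblem with concept $F_{A,j-i}$. Its mapping sends $w$ to $(w[i,j],c_{w[i,j]})$ if $j\le|w|$, and to the all-zero assignment otherwise.

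The procedure $V$ decides whether $w[i,j]\in L_G(A)$, for all $A$ and $i<j\le|w|$, in order of increasing $j-i$. It assembles the chart of $w[i,j]$ from earlier answers and requests the value of the subproblem $(A,i,j)$. Finally it outputs its answer for $(S,0,|w|)$, which is known in advance if $w=\varepsilon$.

Thus $\mathcal L^{\rm nt}_{\rm CFG}\trianglelefteq_{\rm T}\mathcal L_{\rm BP}$, and Lemma 2 applies. □

For a 1-CFG, ordinary membership queries simulate nonterminal ones. So Theorems 1 and 2 close a cycle of reductions.

**Corollary 1.** $\mathcal L_{1\text{-CFG}}\cong_{\rm T}\mathcal L^{\rm nt}_{\rm CFG}\cong_{\rm T}\mathcal L_{\rm NFA}$. *By (K1), none of them has a polynomial-time predictor under the cryptographic assumptions.*

### 4.2 CFGs with two nonterminals

A second nonterminal can hide the first. We let one nonterminal simulate a whole grammar, recording the simulated nonterminal as an offset in a block of letters. Jeż and Okhotin [10] used offsets in a similar way for conjunctive grammars over a unary alphabet. The start symbol generates every word in which the offsets fail to match, so queries on such words reveal nothing.

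**Theorem 3.** *$\mathcal L_{\rm CFG}$ is pwm-reducible to the class of sequential 2-bounded 2-CFGs.*

*Proof.* Let $G$ be a CFG. Take a grammar for $L(G)\#$ in Chomsky normal form. Index its nonterminals by the length of their yield, up to $n+1$, order them by decreasing length, and add a new start symbol in front. This gives a grammar $G'$ for $\{x\#\mid x\in L(G),\ |x|\le n\}$ with nonterminals $A_1,\dots,A_q$ and start symbol $A_1$. Its productions have the forms $A_i\to a$ and $A_i\to A_jA_{j'}$ with $j,j'>i$. By adding unused nonterminals, we make $q\ge2$ a fixed polynomial in $n$ and $s$.

Take new letters $\mathsf l_i,\mathsf r_i,\vdash,\dashv$, and let $\Gamma$ be the resulting alphabet. Define a homomorphism on $\{0,1,\#\}^*$ by

$$E(a)=\mathsf l_1\cdots\mathsf l_q\;a\;\mathsf r_q\cdots\mathsf r_1 .$$

For $y\ne\varepsilon$, let $E_i(y)$ be $E(y)$ without its first $i-1$ and last $i-1$ letters. A pair of letters is *legal* if it is a factor of some $\vdash E(y)\dashv$ with $y\ne\varepsilon$. A word is legal if all its adjacent pairs are.

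The grammar $H=g(G)$ has the productions

$$S\to aS\mid Sa\mid u\mid\ \vdash T\dashv\qquad(a\in\Gamma,\ u\text{ an illegal pair}),$$

together with

$$
\begin{aligned}
T&\to E_i(a)&&\text{for }A_i\to a,\\
T&\to\mathsf l_i\cdots\mathsf l_{j-1}\;T\;\mathsf r_{j-1}\cdots\mathsf r_1\,\mathsf l_1\cdots\mathsf l_{j'-1}\;T\;\mathsf r_{j'-1}\cdots\mathsf r_i&&\text{for }A_i\to A_jA_{j'}.
\end{aligned}
$$

We claim that the legal words in $L_H(T)$ are exactly the words $E_i(y)$ with $y\in L_{G'}(A_i)$. Substituting $E_j(y)$ and $E_{j'}(y')$ into the last production gives $E_i(yy')$. By induction, all the stated words are generated.

Conversely, consider a derivation of a legal word from $T$. The case $T\to E_i(a)$ is clear. Otherwise the two inner occurrences of $T$ yield legal words. By induction these are $E_p(y)$ and $E_{p'}(y')$, with $y\in L_{G'}(A_p)$ and $y'\in L_{G'}(A_{p'})$. They begin with $\mathsf l_p$ and $\mathsf l_{p'}$, and they follow $\mathsf l_{j-1}$ and $\mathsf l_{j'-1}$. Legality forces $p=j$ and $p'=j'$, which proves the claim.

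The language $L(H)$ contains every illegal word. A legal word in $L(H)$ has a factor $\vdash z\dashv$ with $z\in L_H(T)$. It equals this factor, because $\vdash$ has no legal predecessor and $\dashv$ has no legal successor. Also, $z$ begins with $\mathsf l_1$. So the legal words of $L(H)$ are exactly the words $\vdash E(y)\dashv$ with $y\in L(G')$. Hence we may take

$$
f(x)=\ \vdash E(x\#)\dashv,\qquad
h(w)=\begin{cases}
\top&\text{if $w$ is illegal},\\
x&\text{if }w=f(x)\text{ with }x\in\Sigma^*,\ |x|\le n,\\
\bot&\text{otherwise.}
\end{cases}
$$

Lemma 1 completes the proof. □

The productions of $T$ alone, with the instances $E(x\#)$, give a *passive* reduction from all CFGs to 2-bounded 1-CFGs. So without queries, one nonterminal is already enough. This also explains the form of Theorem 2: a pwm-reduction from $\mathcal L_{1\text{-CFG}}$ to $\mathcal L_{\rm NFA}$ would imply $\mathcal L_{\rm CFG}\trianglelefteq\mathcal L_{\rm NFA}$.

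**Theorem 4.** *$\mathcal L_{\rm NFA}$ is pwm-reducible to right-linear 2-CFGs and to left-linear 2-CFGs. Conversely, $\mathcal L_{\rm linear}\trianglelefteq_{\rm pwm}\mathcal L_{\rm NFA}$.*

*Proof.* Let $M$ have states $1,\dots,s$ and no $\varepsilon$-moves. Put $\lambda=\mathsf l_0\cdots\mathsf l_s$, $\alpha_p=\mathsf l_0\cdots\mathsf l_{p-1}$ and $\beta_p=\mathsf l_p\cdots\mathsf l_s$. Let

$$f(x_1\cdots x_\ell)=\ \vdash\lambda x_1\lambda\cdots x_\ell\lambda\dashv .$$

Define legal pairs and words from the words $f(x)$, as before. A *block* is one of $0\lambda$, $1\lambda$ and $\vdash\lambda$. The grammar $g(M)$ has two groups of productions.

1. $S\to\ \vdash\alpha_pT$ for each initial state $p$; $T\to\beta_p\,a\,\alpha_{p'}T$ for each transition $(p,a,p')$; and $T\to\beta_p\dashv$ for each final state $p$.
2. $S\to aS$ for each letter $a$; $S\to avT$ whenever $v$ is a nonempty suffix of a block and $av$ is illegal; $S\to a\dashv$ whenever this pair is illegal; and $T\to0\lambda T\mid1\lambda T\mid\ \dashv$.

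Every generated word ends with $\dashv$. The second group generates every illegal word that ends with $\dashv$. Indeed, the longest legal suffix of such a word is either $\dashv$, or a nonempty suffix of a block followed by a word in $\{0\lambda,1\lambda\}^*\dashv$.

A derivation of a legal word must use some $S\to\ \vdash\alpha_pT$. It must do so first, because $\vdash$ has no legal predecessor. After $\alpha_p$, the next letter must be $\mathsf l_p$, so the next production begins with $\beta_p$. Thus the derivation follows a run of $M$, and the legal words generated are exactly the $f(x)$ with $x\in L(M)$.

Let $h$ return $\top$ on illegal words ending with $\dashv$, $x$ on $f(x)$, and $\bot$ otherwise. Reversal gives the left-linear case.

For the converse, encode $x$ by $z=x10^{n-|x|}$. Given a linear grammar, build a branching program with vertices $(A,i,j)$ for $0\le i\le j\le n$, joined by chains of tests as follows.

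- For each $\ell\le n$, a chain from the source to $(S,0,\ell)$ checks the suffix $10^{n-\ell}$.
- For each $A\to uBv$ with $|uv|\le j-i$, a chain from $(A,i,j)$ to $(B,i+|u|,j-|v|)$ checks that $z[i,j]$ begins with $u$ and ends with $v$.
- For each $A\to u$ with $|u|=j-i$, a chain from $(A,i,j)$ to the sink checks that $z[i,j]=u$.

The program accepts exactly the encodings of generated words of length at most $n$. The query mapping decodes its argument, and returns $\bot$ if it is not an encoding. Now apply Lemma 2. □

### 4.3 Parenthesis grammars

Parentheses fix the boundaries of subderivations, so offsets can no longer carry information. Here DNF formulas turn out to be the exact measure of difficulty.

**Theorem 5.** *For each fixed $k$, $\mathcal L_{k\text{-paren}}\trianglelefteq_{\rm T}\mathcal L_{\rm DNF}$. Furthermore, $\mathcal L_{2\text{-paren}}$ is polynomial-time predictable with membership queries.*

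*Proof.* A *tree* is a word $[u_0t_1u_1\cdots t_ru_r]$, where $r\ge0$, the $u_i$ are in $\Sigma^*$, and the $t_i$ are trees. This decomposition is unique. We write it as $\sigma(t_1,\dots,t_r)$ and call $\sigma=(u_0,\dots,u_r)$ its *shape*. Nonterminals derive only trees. The *type* of a tree $t$ is $\tau(t)=\{A\mid t\in L_G(A)\}$. It satisfies

$$A\in\tau(\sigma(t_1,\dots,t_r))\iff\text{some }A\to\sigma(B_1,\dots,B_r)\text{ in }P\text{ has }B_i\in\tau(t_i)\text{ for all }i.\tag{I}$$

A *context* $C$ is a tree with one subtree occurrence replaced by a hole $\circ$, and $C\langle t\rangle$ is the result of filling the hole with $t$. Put $\gamma(C)=\{A\mid S\Rightarrow^*C\langle A\rangle\}$. Each matching pair of parentheses comes from one production, so

$$C\langle t\rangle\in L(G)\iff\tau(t)\cap\gamma(C)\ne\emptyset.\tag{II}$$

*Step 1: building a table.* We adapt the observation tables of Angluin [1] and Sakakibara [14]. A table consists of a set $\mathcal C$ of contexts, a set $R$ of trees and a set $\Omega$ of shapes. Initially $\mathcal C=\{\circ\}$ and $R=\Omega=\emptyset$. The *row* of a tree is

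$$\rho(t)=\{C\in\mathcal C\mid C\langle t\rangle\in L(G)\}.$$

Rows are computed by membership queries, and by (II) they depend only on types. We keep the rows of the members of $R$ distinct. So their types are distinct, and $|R|\le2^k$. Let $\bar t$ denote the member of $R$ with the same row as $t$, if there is one.

Call a word *good* if it is not a tree, or if each of its subtrees $t=\sigma(t_1,\dots,t_r)$, including the word itself, satisfies:

- (a) $\bar t$ exists;
- (b) $\rho(t)=\rho(\sigma(\bar t_1,\dots,\bar t_r))$;
- (c) $\rho(t)=\emptyset$ or $\sigma\in\Omega$.

Draw examples one at a time. For an example that is not good, make the first applicable update below.

- If (a) fails for some $t$, add $t$ to $R$.
- If (b) fails for some $t$, replace its children by the $\bar t_i$ one after another. Some replacement, say the $i$-th, changes whether some $C\in\mathcal C$ belongs to the row. Then the context $C\langle\sigma(\bar t_1,\dots,\bar t_{i-1},\circ,t_{i+1},\dots,t_r)\rangle$ separates $t_i$ from $\bar t_i$. Add this context to $\mathcal C$, and add $t_i$ to $R$. The rows in $R$ remain distinct.
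- If (c) fails for some $t$, add $\sigma$ to $\Omega$. By (I) and (II), it is the shape of a production.

There are at most $2^k+s$ updates. Members of $R$ have length at most $n$, and contexts have length $O(2^kn^2)$.

Let $\delta=\eta/3$, and stop after $\lceil\delta^{-1}\ln((2^k+s+1)/\delta)\rceil$ consecutive good examples. A table whose good words have probability less than $1-\delta$ passes this test with probability at most $\delta/(2^k+s+1)$. So, with probability at least $1-\delta$, the set $W$ of good words for the final table has probability at least $1-\delta$.

*Step 2: the subproblems.* For $\sigma\in\Omega$ with $r$ children and $C\in\mathcal C$, put

$$F_{\sigma,C}=\{(y_1,\dots,y_r)\in R^r\mid C\langle\sigma(y_1,\dots,y_r)\rangle\in L(G)\}.$$

One membership query evaluates this concept. If $r=0$, we ask that query in advance. If $r\ge1$, we take a subproblem $(\sigma,C,j)$ with this concept for each $j\le n$. Its mapping sends $w$ to $(\bar t_1,\dots,\bar t_r)$ if $w$ is a good tree with a subtree $\sigma(t_1,\dots,t_r)$ beginning at position $j$. It sends all other words to a fixed tuple.

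The procedure $V$ rejects words that are not trees. On a tree, it computes the rows of the subtrees from the leaves upward. A subtree whose shape is outside $\Omega$ gets the empty row. Any other subtree $\sigma(t_1,\dots,t_r)$ gets the row $\{C\mid(\bar t_1,\dots,\bar t_r)\in F_{\sigma,C}\}$, where the $\bar t_i$ are identified by their rows. The procedure accepts iff $\circ\in\rho(w)$.

By (a)–(c), this is correct on $W$. Given a predictor for the concepts $F_{\sigma,C}$, Lemma 3 therefore yields total error at most $3\delta=\eta$.

*Step 3: the form of the concepts.* Let $R_B=\{y\in R\mid B\in\tau(y)\}$. By (I) and (II), $F_{\sigma,C}$ is the union of at most $s$ boxes

$$R_{B_1}\times\dots\times R_{B_r},$$

one for each production $A\to\sigma(B_1,\dots,B_r)$ with $A\in\gamma(C)$.

Encode a tuple by variables $z_{i,y}$, with $z_{i,y}=1$ iff $y_i=y$. Represent each box by the term $\bigwedge_i\bigwedge_{y\notin R_{B_i}}\neg z_{i,y}$. For each $i$, add the term $\bigwedge_y\neg z_{i,y}$ and the terms $z_{i,y}\wedge z_{i,y'}$ for $y\ne y'$. The resulting DNF formula has polynomial size. It agrees with $F_{\sigma,C}$ on encodings and is true on all other assignments, so we can answer every membership query to it. This proves the first statement.

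Now let $k\le2$. Order $R$ by inclusion of types, and order $R^r$ coordinatewise. Each $R_B$ is upward closed. It is also a chain, since the only possible types containing $B$ are $\{B\}$ and $N$. Hence each nonempty box has a least element. So $F_{\sigma,C}$ is upward closed and has at most $s$ minimal elements.

Such a set is learned in the same way as a monotone DNF formula [3]. Conjecture the upward closure of the minimal elements found so far. A counterexample must be positive. Lowering its coordinates one at a time, with membership queries, produces a new minimal element. Thus $s+1$ equivalence queries suffice.

The order on $R$ is unknown, but $|R|\le4$. So we try all partial orders in turn, abandoning each after a negative counterexample or $s+1$ failed equivalence queries. By (K2), the concepts $F_{\sigma,C}$ have a polynomial-time predictor. This proves the second statement. □

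With a third nonterminal, the sets $R_B$ need not be chains, and all DNF formulas appear. The next construction adapts the encoding of terms in [8].

**Theorem 6.** $\mathcal L_{\rm DNF}\trianglelefteq_{\rm T}\mathcal L_{3\text{-paren}}$. *Hence $\mathcal L_{k\text{-paren}}\cong_{\rm T}\mathcal L_{\rm DNF}$ for each fixed $k\ge3$.*

*Proof.* Let $\phi$ be a DNF formula over $x_1,\dots,x_n$, with contradictory terms deleted. For each term, form the word $\alpha=[X_1\cdots X_n]$. Here $X_i=S$ if the term contains $x_i$, $X_i=Z$ if it contains $\neg x_i$, and $X_i=U$ otherwise. Take the productions

$$Z\to[0],\qquad S\to[1]\mid\alpha,\qquad U\to[0]\mid[1]\mid\alpha,$$

where $\alpha$ ranges over these words.

Say that a tree has *value* 0 if its type is $\{Z,U\}$, and value 1 if its type is $\{S,U\}$. The trees $[0]$ and $[1]$ have values 0 and 1. By (I) and induction, a tree $[t_1\cdots t_n]$ has value 1 if its children have values that form a satisfying assignment of $\phi$, and every remaining tree has the empty type.

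So an assignment $e$ satisfies $\phi$ iff $[[e_1]\cdots[e_n]]$ is generated. A membership query $w$ to the grammar is answered from the leaves upward, with at most $|w|$ membership queries to $\phi$. □

Finally we remove the bound on the nonterminals. Lohrey [11] showed that the uniform membership problem for parenthesis grammars is complete for LOGCFL. For prediction we also need a tree that is independent of the target, and a way to answer queries.

**Theorem 7.** $\mathcal L_{\rm paren}\cong_{\rm pwm}\mathcal L_{\rm CFG}$. *The same holds for loop-free parenthesis grammars and for loop-free CFGs.*

*Proof.* By Lemma 1, it suffices to reduce $\mathcal L_{\rm CFG}$ to loop-free parenthesis grammars. Let $\nu=n+1$, and encode $x$ by $z=x10^{n-|x|}\in\Sigma^\nu$.

Top-down parsing shows that (K5) applies to the set of pairs $(G,x)$ with $G$ in Chomsky normal form and $x\in L(G)$. Fix the input bits that describe the target. Take the disjunction over the possible lengths of $x$, checking the suffix of $z$ in each case and treating $x=\varepsilon$ by a constant. This gives a circuit that accepts exactly the encodings of the words of $L(G)$ of length at most $n$.

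By copying gates and using $v=v\wedge v$, arrange the circuit in levels $0,\dots,d$, with the output on level $d$. Level 0 consists of literals and constants. Each gate on level $t\ge1$ is a disjunction of conjunctions $v'\wedge v''$ of gates on level $t-1$. We may take $d\ge1$ to depend only on $n$ and $s$, with $2^d$ polynomial in them.

A *0-tree* is a word $[[z_1]\cdots[z_\nu]]$, and its *label* is $z\in\Sigma^\nu$. A *$t$-tree* is a word $[uu']$, where $u$ and $u'$ are $(t-1)$-trees. A $t$-tree is *uniform* if all its 0-trees have the same label, and *mixed* otherwise. For $a\in\Sigma$, $1\le i\le\nu$ and $1\le t\le d$, take the productions

$$
\begin{aligned}
&B_a\to[a], &&B\to[0]\mid[1],\\
&U_0\to[B^\nu], &&U_t\to[U_{t-1}U_{t-1}],\\
&Y_0^{i,a}\to[B^{i-1}B_aB^{\nu-i}], &&Y_t^{i,a}\to[Y_{t-1}^{i,a}U_{t-1}]\mid[U_{t-1}Y_{t-1}^{i,a}],
\end{aligned}
$$

$$X_t\to[X_{t-1}U_{t-1}]\mid[U_{t-1}X_{t-1}]\mid[Y_{t-1}^{i,a}\,Y_{t-1}^{i,1-a}],$$

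where $X_0$ has no productions. By induction, $U_t$ generates all $t$-trees, $Y_t^{i,a}$ generates those having a label with $z_i=a$, and $X_t$ generates the mixed ones.

Add a nonterminal for each gate. The literal stating $z_i=a$ gets the right-hand side of $Y_0^{i,a}$. The constant 1 gets that of $U_0$, and the constant 0 gets none. A higher gate $v$ gets $v\to[v'v'']$ for each of its conjunctions. By induction, a gate on level $t$ generates only $t$-trees, and it generates the uniform $t$-tree with label $z$ iff it is true on $z$.

Let $g(G)$ be this grammar, with a new start symbol that has the right-hand sides of both $X_d$ and the output gate. It is loop-free and has polynomial size. Let $f(x)$ be the uniform $d$-tree with label $x10^{n-|x|}$, and let

$$
h(w)=\begin{cases}
\top&\text{if $w$ is a mixed $d$-tree},\\
x&\text{if }w=f(x)\text{ with }|x|\le n,\\
\bot&\text{otherwise.}
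\end{cases}
$$

The grammar generates exactly the mixed $d$-trees and the words $f(x)$ with $x\in L(G)$ and $|x|\le n$. So Definition 2 is satisfied. □

## 5 Conclusion

We have established the classification in Fig. 1. The DNF lower bound of [8] holds uniformly for all $k$-CFGs, but the exact difficulty is that of NFAs for one nonterminal and that of all CFGs for two. The DNF bound becomes exact for parenthesis grammars with a fixed number $k\ge3$ of nonterminals.

The three benchmarks satisfy $\mathcal L_{\rm DNF}\trianglelefteq_{\rm pwm}\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{\rm CFG}$, and we have not shown that they are distinct. By Corollary 1 and Theorem 3, the last two are equivalent under $\trianglelefteq_{\rm T}$ iff two nonterminals reduce to one. This in turn holds iff nonterminal membership queries are no more useful than ordinary ones for predicting CFGs.

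The overhead in Theorem 5 is polynomial in $2^k$, so the equivalence with DNF formulas extends to parenthesis grammars with $O(\log s)$ nonterminals. It remains to determine where, between this bound and the unbounded case, they become as hard as all CFGs.
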